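# On the Spectral Effect of Depth in ReLU Graph Neural Networks: A Complete Classification of Decay Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what the spectrum of a graph says about the spectrum of a deep nonlinear graph neural network (GNN). If the singular values of the graph matrix decay like $i^{-\beta}$, then those of an $L$-layer linear GNN decay like $i^{-L\beta}$. We determine what replaces this law in wide random networks with a ReLU between layers, for every $\beta>1/2$. Numbers $s_2,\dots,s_D$ occur as the decay exponents at depths $2,\dots,D$ if and only if
$$\beta+\tfrac12\le s_L\le L\beta\qquad\text{and}\qquad s_L-\tfrac12\le (L-l+1)\left(s_l-\tfrac12\right)\quad(2\le l\le L\le D).$$
All such sequences are realized by connected vertex-transitive graphs with exactly the same eigenvalues, and these graphs are unweighted when $\beta<1$. An extra layer can therefore flatten the spectrum, and the exponent can oscillate with depth. On periodic lattices we compute the exponents explicitly and find that they stop growing at a finite depth. The exponents determine the optimal worst-case excess risk of stochastic gradient descent (SGD) and Ridge regression, so cospectral graphs can have polynomially different learning rates.

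## 1 Introduction

A GNN alternates two operations. It averages node features along the edges of a graph, and it applies a nonlinear map at each node. The covariance spectrum of the resulting features governs how well a readout can be learned from them.

Su and Wu (2025) use this link to compare SGD and Ridge on graphs whose matrix $\mathbf G$ has eigenvalues $i^{-\beta}$. For several layers they remove the intermediate nonlinearities, so that the network applies $\mathbf G^L$. Each added layer then widens the ratios between eigenvalues (their Proposition 4.5). This steepening is the basis of their account of over-smoothing.

**Existing Gap.** A ReLU acts on vertices and does not respect the eigenbasis of $\mathbf G$. It can move energy to frequencies that earlier layers had suppressed. Analyses of nonlinear over-smoothing mostly fix the graph and follow the convergence of the features toward the leading eigenvector. They do not give the decay of the remaining spectrum on a large graph. We therefore ask:

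> *Given a graph spectrum $i^{-\beta}$, how can the spectral decay of a ReLU GNN change from layer to layer? Must depth steepen it?*

**Contribution.**

1. We prove three inequalities that the decay exponents satisfy on every graph (Theorem 4.1).
2. Our main result is that there are no other restrictions. Every sequence satisfying the inequalities is realized within a single class of cospectral Cayley graphs (Theorem 4.2).
3. On $\nu$-dimensional periodic lattices we show that the exponent is $\min\{L\beta,\ \beta+\frac12+\frac3{2\nu}\}$ (Theorem 4.3). On a dense ring lattice the exponents are $1,2,3,3,3,\dots$.
4. We translate the exponents into matching upper and lower excess risk bounds for SGD and Ridge (Proposition 4.4).

## 2 Related Work

**Depth in GNNs.** Oono and Suzuki (2020) give conditions under which ReLU GNN features converge exponentially to a low-dimensional subspace. Niu et al. (2023) derive the infinite-width recursion used here and study its infinite-depth limit on a fixed graph. Epping et al. (2024) identify a regime of wide networks without over-smoothing. Sabanayagam et al. (2023) compare linear and ReLU tangent kernels on block models and find that they retain class information similarly. The closest result on decay exponents is the linear one of Su and Wu (2025), who list nonlinear layers as future work.

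**Spectra of Neural Kernels.** The ReLU kernel is due to Cho and Saul (2009); see Daniely et al. (2016) for its power series. On the sphere, its eigenvalue decay is known and does not change with depth (Bach, 2017; Bietti and Bach, 2021). Holzmüller and Schölpple (2025) treat other activations. Paquette et al. (2026) prove that one polynomial random layer preserves the power-law exponent of Gaussian data. These models have no aggregation between layers. Our lattice exponent reflects the classical Sobolev threshold $3/2$ for the absolute value map (Bourdaud and Meyer, 1991). Our construction uses bent functions and the Maiorana–McFarland idea of placing different characters on different subcubes (McFarland, 1973; Rothaus, 1976). It also uses Fourier analysis of random walks (Diaconis, 1988). We know of no earlier classification of exponents across depth.

**Excess Risk of Learning Algorithms.** Rates under a given power-law covariance are classical (Caponnetto and De Vito, 2007; Dieuleveut and Bach, 2016), and Wu et al. (2025) give instance-wise comparisons of algorithms. Proposition 4.4 uses standard arguments of this kind. The new part is determining which covariances the network produces.

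## 3 Preliminaries

**Notation.** We write $\sigma_i(\cdot)$ and $\mu_i(\cdot)$ for singular values and eigenvalues in non-increasing order. Logarithms have base 2. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $\beta$, the depths, the exponents, a tolerance $\varepsilon$, and the constants in the hypotheses. They never depend on the size of the graph or on an eigenvalue index.

**Graph.** A *graph family* is a sequence of symmetric matrices $\mathbf G\in\mathbb R^{N\times N}$ with $N\to\infty$. For a simple $k$-regular graph with adjacency matrix $\mathbf A$, the GCN matrix of Kipf and Welling (2017) is $\mathbf G=(\mathbf A+\mathbf I)/(k+1)$.

**Assumption 3.1.** For some $\beta>1/2$ and $c>0$, we have $\sigma_i(\mathbf G)\lesssim i^{-\beta}$ for all $i$, and $\sigma_i(\mathbf G)\gtrsim i^{-\beta}$ for $i\le N^c$.

The range $\beta>1/2$ is the one in which the aggregated covariance has bounded trace.

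**Graph Neural Networks.** To isolate the effect of the graph, we take whitened inputs with $\mathbf X\mathbf X^\top=N\mathbf I$, such as scaled one-hot features. The network is
$$\mathbf Z_1=\mathbf G\mathbf X,\qquad \mathbf Z_{l+1}=\sqrt{2/w_l}\;\mathbf G\,\mathrm{ReLU}(\mathbf Z_l\mathbf W_l),$$
where $\mathbf W_l$ has $w_l$ columns and independent standard Gaussian entries. As the widths tend to infinity, the Gram matrices $\mathbf Z_l\mathbf Z_l^\top$ converge to
$$\mathbf K_1=N\mathbf G^2,\qquad \mathbf K_{l+1}=\mathbf G\,\Phi(\mathbf K_l)\,\mathbf G,\tag{1}$$
where
$$\Phi(\mathbf K)=2\,\mathbb E_{\mathbf z\sim\mathcal N(0,\mathbf K)}\big[\mathrm{ReLU}(\mathbf z)\,\mathrm{ReLU}(\mathbf z)^\top\big].$$
We take (1) as our model. Let $\mathbf m_1,\dots,\mathbf m_N$ be node representations with Gram matrix $\mathbf K_L$. Their covariance $\mathbf M_L=\frac1N\sum_v\mathbf m_v\mathbf m_v^\top$ has the same nonzero eigenvalues as $\mathbf K_L/N$.

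**Definition 3.2.** A family has *exponent $s_L$ at depth $L$* if there is $c>0$ such that, for every $\varepsilon>0$,
$$\mu_i(\mathbf M_L)\lesssim i^{-2s_L+\varepsilon}\ \text{ for all } i,\qquad \mu_i(\mathbf M_L)\gtrsim i^{-2s_L-\varepsilon}\ \text{ for } i\le N^c.$$

Under Assumption 3.1, $s_1=\beta$. If the ReLUs are removed, then $s_L=L\beta$ on every graph.

**Learning Problem.** We observe $n$ independent uniformly random vertices $v$, each with a label $y=\mathbf m_v^\top\boldsymbol\theta^*+\epsilon$ and fresh noise $\epsilon\sim\mathcal N(0,1)$. Only the linear readout is trained. Its excess risk is $\Delta(\boldsymbol\theta)=\|\boldsymbol\theta-\boldsymbol\theta^*\|_{\mathbf M_L}^2$. SGD starts at zero, makes one pass with constant stepsize $\gamma$, and averages the second half of its iterates. Ridge minimizes the mean squared error plus $\lambda\|\boldsymbol\theta\|^2$.

## 4 Main Results

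**Result Overview.** We first state the restrictions that hold on all graphs and show that they are complete. We then turn to lattices and to learning algorithms. All proofs are in the appendices.

### 4.1 Spectral Profile of Stacked ReLU Layers

Call $(s_2,\dots,s_D)$ *admissible* if, for all $2\le l\le L\le D$,
$$\beta+\tfrac12\le s_L\le L\beta,\tag{2}$$
$$s_L-\tfrac12\le(L-l+1)\left(s_l-\tfrac12\right).\tag{3}$$

**Theorem 4.1 (Restrictions on Every Graph).** Suppose Assumption 3.1 holds and the family has exponents $s_2,\dots,s_D$. Then this sequence is admissible.

By (2), a ReLU network never has a steeper spectrum than the linear network. By (3), once the spectrum has flattened at some depth, it can recover only at a limited speed.

**Theorem 4.2 (Every Admissible Profile Occurs).** Fix $\beta>1/2$ and $D\ge2$. For each admissible sequence there is a graph family that satisfies Assumption 3.1 and has exponent $s_L$ at each depth $2\le L\le D$. These families can be chosen with the following properties.

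1. Each $\mathbf G$ is the doubly stochastic matrix of a connected Cayley graph with nonnegative weights.
2. If $\beta<1$, each $\mathbf G$ is the GCN matrix of a simple unweighted regular graph.
3. Corresponding members of all the families have the same size and exactly the same eigenvalues, with multiplicity.

Thus the full list of eigenvalues of these graphs says nothing about the exponents beyond (2) and (3). For example, with $\beta=3/4$, the following profiles all occur on cospectral simple graphs.

| Depth $L$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Linear growth | 3/4 | 3/2 | 9/4 | 3 | 15/4 | 9/2 |
| Saturation | 3/4 | 5/4 | 5/4 | 5/4 | 5/4 | 5/4 |
| Late drop | 3/4 | 3/2 | 9/4 | 3 | 5/4 | 5/4 |
| Oscillation | 3/4 | 5/4 | 2 | 5/4 | 2 | 5/4 |

The idea of the construction is as follows. On an abelian Cayley graph, a ReLU runs a random walk on frequencies, with the current spectrum as its step distribution. We provide one set of directions for each depth and arrange that, at depth $d$, the walk moves fastest along the $d$-th set. It then spreads energy over frequencies reserved for that depth. The eigenvalues of $\mathbf G$ on those frequencies set $s_{d+1}$. At any other depth, the walk is lost in different directions before it can reach them.

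### 4.2 Graph Structure and Saturation

The linear law also fails on familiar graphs. Consider a convolution on the periodic lattice $\mathbb Z_P^\nu$, with $\nu$ fixed and $N=P^\nu$. Let $g(\omega)$ be its eigenvalue at frequency $\omega$, and let $|\omega|$ be the length of a shortest representative of $\omega$.

**Theorem 4.3 (Periodic Lattices).** Let $\mathbf G$ be a symmetric doubly stochastic convolution on $\mathbb Z_P^\nu$ satisfying Assumption 3.1. Suppose that $|g(\omega)|\lesssim(1+|\omega|)^{-\nu\beta}$, and that $|g(e_j)|\gtrsim1$ for each unit vector $e_j$. Then for every $L$,
$$s_L=\min\Big\{L\beta,\ \beta+\frac12+\frac3{2\nu}\Big\}.$$

For an example, take a ring with $N\equiv2\pmod4$ vertices, each joined to the $(N-2)/4$ nearest vertices on either side. Its GCN matrix has
$$g(\omega)=\frac{\sin(\pi\omega/2)}{(N/2)\sin(\pi\omega/N)}\qquad(\omega\ne0).$$
The theorem applies with $\beta=\nu=1$ and gives $s_L=\min\{L,3\}$.

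### 4.3 Excess Risk of Learning Algorithms

**Proposition 4.4 (Risk of SGD and Ridge).** Suppose a vertex-transitive family satisfies Assumption 3.1 and has exponent $s$ at depth $L$, with the constant $c$ of Definition 3.2. Let $n\to\infty$ with $n\le N^c$. Then suitably tuned SGD and Ridge both satisfy
$$\sup_{\|\boldsymbol\theta^*\|\le1}\mathbb E\,\Delta(\hat{\boldsymbol\theta})=n^{-\frac{2s}{2s+1}+o(1)},$$
and no estimator has a better exponent.

Here the labels are well specified at the depth in question. In the first row of the table, adding a fifth layer changes the rate from $n^{-6/7}$ to $n^{-15/17}$. On the cospectral graph in the third row, it changes the rate from $n^{-6/7}$ to $n^{-5/7}$.

## 5 Conclusion and Discussion

### 5.1 Conclusion

For wide random ReLU GNNs, inequalities (2) and (3) describe exactly how the decay exponent can vary with depth. Monotone steepening holds for linear networks but can fail for ReLU networks. For these, the eigenvectors of the graph matter polynomially, both for the feature spectrum and for the excess risk.

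### 5.2 Future Work

Our results concern whitened inputs and untrained hidden layers of infinite width. They do not cover $\beta\le1/2$. That range matters for sparse graphs, since a $k$-regular GCN matrix has $\operatorname{tr}\mathbf G^2=N/(k+1)$. Our two-sided estimates hold for the first $N^c$ eigenvalues, and requiring a single power law down to the last eigenvalue would be a different classification problem.

## A Restrictions on Every Graph

*Proof of Theorem 4.1.* Write $\mathrm{ReLU}(z)=(z+|z|)/2$. The cross terms in $\Phi$ vanish by symmetry, so
$$\Phi(\mathbf K)\succeq\mathbf K/2,\qquad\operatorname{tr}\Phi(\mathbf K)=\operatorname{tr}\mathbf K.$$
The first relation gives $\mathbf K_L/N\succeq2^{1-L}\mathbf G^{2L}$, and hence $s_L\le L\beta$. The second gives $\operatorname{tr}\mathbf K_l/N\lesssim1$, because $\beta>1/2$.

Fix $l\ge2$ and put $\mathbf B=(\Phi(\mathbf K_{l-1})/N)^{1/2}$. Then $\sigma_i(\mathbf B)\lesssim i^{-1/2}$ and $\mu_i(\mathbf M_l)=\sigma_i(\mathbf G\mathbf B)^2$. Since $\sigma_{2i-1}(\mathbf G\mathbf B)\le\sigma_i(\mathbf G)\sigma_i(\mathbf B)$, we get $s_l\ge\beta+1/2$.

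Now let $j=L-l+1$. We have $\mathbf K_L/N\succeq2^{l-L}\mathbf G^j\mathbf B^2\mathbf G^j$, so $\sigma_i(\mathbf G^j\mathbf B)\lesssim i^{-s_L+\varepsilon}$. Hölder's inequality in the eigenbasis of $\mathbf G$ gives $\|\mathbf G\mathbf x\|\le\|\mathbf x\|^{1-1/j}\|\mathbf G^j\mathbf x\|^{1/j}$. Therefore $\|\mathbf G\mathbf B\|\le\|\mathbf B\|^{1-1/j}\|\mathbf G^j\mathbf B\|^{1/j}$. Applying this to $k$-th exterior powers yields
$$\sigma_k(\mathbf G\mathbf B)^k\le\prod_{i\le k}\sigma_i(\mathbf G\mathbf B)\le\prod_{i\le k}\sigma_i(\mathbf B)^{1-1/j}\,\sigma_i(\mathbf G^j\mathbf B)^{1/j}.$$
Since $(k!)^{1/k}\ge k/e$, it follows that $s_l\ge\frac12(1-\frac1j)+(s_L-\varepsilon)/j$. Letting $\varepsilon\to0$ gives (3). ∎

## B Useful Lemmas for Cayley Graphs

Let $\mathbf G$ be a symmetric doubly stochastic convolution on a finite abelian group, satisfying Assumption 3.1. Let $\chi_\omega$ denote the characters and $g(\omega)$ the eigenvalues, so that $g(0)=1$.

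If $\mathbf K$ has constant diagonal $q$, then $\Phi(\mathbf K)_{uv}=qf(\mathbf K_{uv}/q)$, where (Cho and Saul, 2009)
$$f(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi}=\sum_{n\ge0}a_n\rho^n.$$
We have $a_0=1/\pi$, $a_1=1/2$ and $\sum a_n=\sum na_n=1$. Since $f''(\rho)=1/(\pi\sqrt{1-\rho^2})$, the remaining coefficients satisfy $a_n\asymp n^{-5/2}$ for even $n$ and vanish for odd $n$.

Each $\mathbf K_l$ is a convolution. Write $(\mathbf K_l)_{uv}=\sum_\omega\kappa_l(\omega)\chi_\omega(u-v)$, so that the numbers $\kappa_l(\omega)$ are the eigenvalues of $\mathbf K_l/N$. Put $q_l=\sum_\omega\kappa_l(\omega)$ and $p_l=\kappa_l/q_l$. The *depth-$l$ walk* $S_n$ is a sum of $n$ independent steps with law $p_l$. Entrywise powers correspond to convolution powers, so (1) becomes
$$\kappa_1=g^2,\qquad\kappa_{l+1}(\omega)=g(\omega)^2\,q_l\sum_na_n\Pr(S_n=\omega).\tag{4}$$
With $\rho(x)=\sum_\omega p_l(\omega)\chi_\omega(x)$, Fourier inversion gives
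$$\Pr(S_n=\omega)=\frac1N\sum_x\rho(x)^n\,\overline{\chi_\omega(x)}.\tag{5}$$

**Lemma B.1.**

(a) We have $q_l\asymp1$ and $2^{1-l}g^{2l}\le\kappa_l\lesssim g^2$. In particular, $p_l(0)\gtrsim1$.

(b) For every set $B$ of frequencies and every $\omega$,
$$q_l\sum_na_n\Pr(S_n=\omega\text{ and some step lies in }B)\le\max_B\kappa_l.$$

(c) For every proper subgroup $V$ of frequencies, $\max_{\omega\notin V}\kappa_l(\omega)\le\max_{\omega\notin V}g(\omega)^{2l}$.

*Proof.* (a) Equation (4) gives $q_{l+1}\le q_l\le q_1\lesssim1$ and $\kappa_{l+1}\le q_lg^2$. Its term $n=1$ gives $\kappa_{l+1}\ge g^2\kappa_l/2$. Finally, $q_l\ge\kappa_l(0)\ge2^{1-l}$.

(b) Fix one step and condition on all the others. The probability that this step lies in $B$ and brings the sum to $\omega$ is at most $\max_Bp_l$. Sum over the $n$ steps and use $\sum na_n=1$.

(c) A walk that ends outside $V$ has a step outside $V$. Apply (b) with $B=V^c$ and use induction on $l$. ∎

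## C Realizing Every Admissible Profile

This appendix proves Theorem 4.2. Set $\beta_0=\beta$ if $\beta<1$, and $\beta_0=3/4$ otherwise. Put
$$b=\beta/\beta_0\ge1,\qquad\delta=1/\beta_0-1>0,\qquad J=\lceil2\beta D\rceil.$$
Vertices and frequencies are binary vectors indexed by a common finite set of variables, and $\chi_\omega(x)=(-1)^{\omega\cdot x}$.

### C.1 Graphs from Partitions

A *cell* consists of a subcube $C$ fixing $u\ge1$ variables, together with a quadratic form $Q=x_1x_2+\dots+x_{2v-1}x_{2v}$ in $2v\ge0$ other variables. Its *level* is $h=u+v$ and its *dimension* is $u+2v$. Let $U$ be the space of frequencies supported on these $u+2v$ variables.

**Lemma C.1.** Suppose cells indexed by $t$ partition the cube. Choose frequencies $\omega_t$ such that the *blocks* $B_t=\omega_t+U_t$ are disjoint and avoid $0$. Define
$$\mathbf G_{xx'}=\frac2N\,W(x+x'),\qquad W(x)=\frac{1+2^{-(b-1)h_t}(-1)^{Q_t(x)}\chi_{\omega_t}(x)}2\quad\text{for }x\in C_t.$$
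Then $g(0)=1$, $|g|=2^{-bh_t}$ on $B_t$, and $g=0$ elsewhere. The multiset of eigenvalues does not depend on the choice of the $\omega_t$. Moreover, $\mathbf G$ has properties 1 and 2 of Theorem 4.2.

*Proof.* The four Fourier coefficients of $(-1)^{x_1x_2}$ are $\pm1/2$. Taking products, the coefficients of $\mathbf 1_{C_t}(-1)^{Q_t}$ are $\pm2^{-h_t}$ on $U_t$ and zero elsewhere. Multiplication by $\chi_{\omega_t}$ translates them to $B_t$ without changing their values. The eigenvalues of $\mathbf G$ are the Fourier coefficients of $2W$, which proves the spectral claims.

We have $W\ge0$, and the eigenvalue $1$ is simple, so the graph is connected. If $b=1$, then $W$ takes values in $\{0,1\}$ and $W(0)=1$. Thus $W(x+x')$ is the adjacency matrix of a simple $(N/2-1)$-regular graph plus the identity. ∎

### C.2 The Construction

The family is indexed by an integer $H\to\infty$. Let $m_0$ and $A$ be large integers depending only on $\beta$ and $D$. The *scales* are the integers of the form $\lceil2^{\sqrt k}\rceil$ in $[m_0,H]$. Consecutive scales have ratio tending to 1, and there are $O(\log^2m)$ scales below $m$. Put
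$$\varphi_j=\lceil\log^5(2j)\rceil,\qquad r_m=\lceil m/\log^3m\rceil.$$

**Variables.** There are address variables $z_1,z_2,\dots$, as well as tag variables and label variables. We keep each of these lists up to the largest index used.

There are also $D-1$ disjoint sets of variables called *channels*. Channel $d$ contains variables $y^d_1,\dots,y^d_{JH}$, where $y^d_j$ has *rank* $j$. For each scale $m$, it also contains $r_m$ *marker* variables of rank $m$. For $j\le JH$, a channel has between $j$ and $j+o(j)$ variables of rank at most $j$, and at most $2j$ variables of rank exactly $j$.

**Cells.** A codeword of length $u$ specifies a subcube by fixing $z_1,\dots,z_u$. We use four kinds of codewords.

1. *Base cells.* For each $m_0\le j\le H$, take a cell of dimension $j$ and level $\lceil\beta_0j\rceil$ on $z_1,\dots,z_j$. Its subcube is a codeword.

2. *Switch cells.* For each variable $\xi$ of channel $d$ and rank $j$, take a cell with
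$$h=(A-d)\varphi_j,\qquad v=\lceil(bD^2+d-bd^2)\varphi_j\rceil,\qquad u=h-v.$$
Its subcube is a codeword, and its form uses $z_{u+1},\dots,z_{u+2v-1},\xi$.

3. *Target cells and shells.* For each channel $d$, scale $m$ and integer $k\in[\beta_0m,Dm]$, take a codeword of length $\ell=\lceil\sqrt m\rceil$. List the variables
$$(x_1,\dots,x_{\max(m,k)})=(y^d_1,\dots,y^d_m,\ z_{\ell+m+1},\dots,z_{\ell+k}),$$
where the second part is empty if $k\le m$. Put $v=\max(m-k,0)$. Split the subcube of the codeword according to the first nonzero variable among $x_1,\dots,x_{k-v}$.
   - If that variable is $x_i$, we get a *shell*. It has no quadratic form and has level $\ell+i$.
   - If all these variables vanish, we get the *target* $(d,m,k)$. Its form uses the remaining $2v$ listed variables, so its level is $\ell+k$.

4. *Filler cells.* For large $m_0$ and $A$, the sum of $2^{-\text{length}}$ over the codewords above is less than 1, uniformly in $H$. Expand the deficit in binary and add one codeword for each nonzero digit. These cells have no quadratic form.

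By Kraft's theorem, the codewords can be chosen to form a complete prefix code. The cells then partition the cube.

We take $A$ large enough that every switch cell has $v\le\delta h-\varphi_j$. Then all cells have the following property:

> **(P)** A cell of level $h$ has dimension at most $h/\beta_0$, and it uses $z_j$ only if $j$ is at most its dimension.

**Frequencies.** Nothing so far depends on the sequence $(s_L)$. Put $\beta_d=s_{d+1}-\frac12\ge\beta$ for $1\le d\le D-1$. Call the target $(d,m,k)$ *active* if $k=\lceil\beta_dm/b\rceil$. By (2), this value lies in the allowed range. All other cells are *passive*.

Number the cells in order of non-decreasing level.

- For a passive cell of level $h$, let $\omega_t$ have a one in the $h$-th tag variable, the binary expansion of $t$ in the label variables, and zeros elsewhere. At most $2^h$ cells have level at most $h$, so only the first $h+1$ label variables are needed.
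- For an active target $(d,m,k)$, let $\omega_t$ be the indicator of the $r_m$ markers of channel $d$ and scale $m$.

Labels separate the passive blocks from each other. Tags separate passive blocks from active blocks and from $0$. Markers separate the active blocks from each other and from $0$. So Lemma C.1 applies and gives properties 1–3 of Theorem 4.2. There are $O(H)$ variables in total, so $N=2^{O(H)}$.

**Lemma C.2.** The family satisfies Assumption 3.1.

*Proof.* The $j$-th base cell supplies $2^j$ eigenvalues of magnitude $\asymp2^{-\beta j}$. This gives the lower bound for $i\le2^H$, and the base cells together obey the upper bound.

For the other cells it suffices to bound $\sum|g|^{1/\beta}$. A cell contributes $2^{v-\delta h}$ to this sum. Fillers contribute $O(1)$ in total, and a switch of rank $j$ contributes at most $2^{-\varphi_j}$. A target and its shells contribute $O(2^{-\delta\sqrt m})$, and there are $O(m)$ targets at scale $m$. All these series converge. ∎

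### C.3 The Walk at Each Depth

Only passive blocks of level $h$ have a one in the $h$-th tag variable. By Lemma B.1(a) and (c),
$$2^{1-l}g^{2l}\le\kappa_l\le g^{2l}\quad\text{on every passive block.}\tag{6}$$
A switch block has $2^{h+v}$ elements. So a switch block $B$ of channel $d$ and rank $j$ has
$$p_l(B)\asymp2^{h+v-2blh}\asymp2^{-(\Lambda_l+b(d-l)^2)\varphi_j},\qquad\Lambda_l=(2bl-1)A-bD^2-bl^2.\tag{7}$$
We take $A$ large enough that $\Lambda_l\ge1$ for all $l\le D$. The term $b(d-l)^2$ makes channel $l$ the fastest one at depth $l$. Define $T_l(j)=j^2\,2^{\Lambda_l\varphi_j}$.

**Lemma C.3 (Mixing).** Let $l\le D-1$, $j\le JH$ and $n\ge T_l(j)$. Suppose $\omega$ and $\omega'$ differ only in channel-$l$ variables of rank at most $j$. Then, for a constant $c>0$, the depth-$l$ walk satisfies
$$|\Pr(S_n=\omega)-\Pr(S_n=\omega')|\le2e^{-cj^2}.$$
Consequently, $\max_\omega\Pr(S_n=\omega)\lesssim2^{-j}$.

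*Proof.* In (5), only vertices $x$ with $x_\xi=1$ for one of these variables $\xi$ contribute to the difference. The switch block of $\xi$ is invariant under flipping $\xi$. Hence half of its characters equal $-1$ at $x$. By (6) and (7), $\rho(x)\le1-c2^{-\Lambda_l\varphi_j}$. Also $\rho(x)\ge-1+2p_l(0)$. After decreasing $c$, we get $|\rho(x)|^n\le e^{-cj^2}$, which proves the first claim.

For the second claim, there are at least $2^j$ choices of $\omega'$, and their probabilities sum to at most 1. ∎

### C.4 Upper Bound

**Lemma C.4.** Let $B$ be the active block of channel $d$ and scale $m$. For $2\le L\le D$ and $0<\varepsilon<1$,
$$\max_B\kappa_L\lesssim2^{-(2s_L-\varepsilon)m}.$$

*Proof.* We may assume that $m$ is large. Fix $l<L$ and $\omega\in B$. Put $j_l=Jm$ if $l\ne d$, and $j_l=\lceil(1-\varepsilon)m\rceil$ if $l=d$. We claim that for every $n$, the depth-$l$ walk satisfies
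$$\Pr(S_n=\omega\text{ and no step lies in }B)\lesssim2^{-j_l}.\tag{8}$$
For $n\ge T_l(j_l)$ this follows from Lemma C.3, so suppose $n<T_l(j_l)$.

All $r_m$ markers of $B$ equal one in $\omega$. Apart from $B$, the only block that touches a given marker is that marker's switch block. The walk must therefore take a step in each of $r_m$ disjoint blocks. If each has probability at most $\eta$, this event has probability at most $(n\eta)^{r_m}$. By (7),
$$n\eta\lesssim\begin{cases}m^2\,2^{\Lambda_l\varphi_{Jm}-(\Lambda_l+1)\varphi_m},&l\ne d,\\ m^2\,2^{-\Lambda_l(\varphi_m-\varphi_{j_l})},&l=d.\end{cases}$$
In the first case $\varphi_{Jm}/\varphi_m\to1$. In the second case $\varphi_m-\varphi_{j_l}\gtrsim\log^4m$. Either way, $n\eta\le2^{-c\log^4m}$ for some $c=c(\varepsilon)>0$. Hence $(n\eta)^{r_m}\le2^{-cm\log m}$, which proves (8).

On $B$ we have $|g|\le2^{-\beta_dm}$. Combining (4), Lemma B.1(b) and (8) gives
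$$\max_B\kappa_{l+1}\lesssim2^{-2\beta_dm}\Big(\max_B\kappa_l+2^{-j_l}\Big).$$
Iterating from $\kappa_1=g^2$, we obtain
$$\max_B\kappa_L\lesssim2^{-2\beta Lm}+2^{-Jm}+\mathbf 1_{\{L>d\}}\,2^{-(1-\varepsilon+2(L-d)\beta_d)m}.$$
By (2), $J\ge2\beta L\ge2s_L$. If $L>d$, then (3) with $l=d+1$ gives $1+2(L-d)\beta_d\ge2s_L$. ∎

**Lemma C.5.** For $2\le L\le D$ and every $p>1/(2s_L)$, we have $\sum_\omega\kappa_L(\omega)^p\lesssim1$. Hence $\mu_i(\mathbf M_L)\lesssim i^{-1/p}$.

*Proof.* Note that $2\beta Lp>1$. The zero frequency contributes $O(1)$. So do the passive blocks, by (6) and Lemma C.2.

In an active block of scale $m$, at most $2^{m+\lceil\sqrt m\rceil}$ frequencies have no nonzero address coordinate beyond $\ell=\lceil\sqrt m\rceil$. By Lemma C.4 with $\varepsilon$ small, their contribution is summable over $m$.

Every other frequency of the block has a last nonzero address coordinate $z_j$, with $j>\ell+m$. The block contains at most $2^j$ frequencies with this value of $j$, and at most $Dj$ active blocks have $m<j$. By (P), $|g|\le2^{-\beta j}$ at every frequency with $z_j=1$. Lemma B.1(c) then gives $\kappa_L\le2^{-2\beta Lj}$ there. These frequencies contribute at most $\sum_jDj\,2^{j-2\beta Lpj}\lesssim1$. ∎

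### C.5 Lower Bound

**Lemma C.6.** Let $d\le D-1$ and $\varepsilon>0$. For every sufficiently large scale $m$, at least $2^m$ frequencies satisfy
$$\kappa_{d+1}(\omega)\ge2^{-(2s_{d+1}+2D\varepsilon)m}.$$

*Proof.* Consider the depth-$d$ walk, and let $n$ be the least even integer with $n\ge T_d(m)$. Then $n=2^{O(\log^5m)}$. Let $V$ be the space of frequencies supported on the following variables:

- the address, tag and label variables of index at most $2\sqrt m$;
- the variables of channel $d$ with rank at most $(1+\varepsilon)m$;
- the variables of the other channels with rank at most $\varepsilon m$.

For large $m$, $\dim V\le(1+D\varepsilon)m$. By (P), every block of level at most $\sqrt m$ lies in $V$, unless it is the switch block of an omitted variable. By Lemmas B.1(a) and C.2, the blocks of higher level have total probability $O(2^{-c\sqrt m})$. A union bound and (7) give
$$\Pr(S_n\notin V)\lesssim n2^{-c\sqrt m}+m^2\!\!\sum_{j>(1+\varepsilon)m}\!\!j\,2^{-\Lambda_d(\varphi_j-\varphi_m)}+m^2\sum_{j>\varepsilon m}j\,2^{\Lambda_d\varphi_m-(\Lambda_d+1)\varphi_j}.$$
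In the first sum, $\varphi_j-\varphi_m\gtrsim\log^4j$. In the second, the exponent is at most $-\varphi_j/2$ for large $m$. So the right side tends to zero as $m\to\infty$, uniformly in $H$. In particular, $\Pr(S_n\in V)\ge1/2$.

Since $n$ is even, (5) shows that $0$ is a most likely value of $S_n$. Therefore $\Pr(S_n=0)\ge2^{-(1+D\varepsilon)m-1}$.

Let $t$ be the active target of channel $d$ and scale $m$. Its block contains the $2^m$ frequencies obtained by adding to $\omega_t$ a vector supported on $y^d_1,\dots,y^d_m$. Each differs from $0$ only in channel-$d$ variables of rank at most $m$. By Lemma C.3, each has probability at least $2^{-(1+D\varepsilon)m-2}$.

On these frequencies $g^2=2^{-2\beta_dm-O(\sqrt m)}$. Also $a_n=2^{-o(m)}$ and $1+2\beta_d=2s_{d+1}$. Keeping only the $n$-th term of (4) proves the lemma. ∎

*Proof of Theorem 4.2.* Properties 1–3 and Assumption 3.1 were established in Section C.2. Lemma C.5 gives the upper bounds in Definition 3.2.

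For the lower bounds, let $i\le2^{H/2}=N^{\Omega(1)}$ be large, and take the least scale $m$ with $2^m\ge i$. Then $m=(1+o(1))\log i$, and Lemma C.6 with $d=L-1$ gives the required bound on $\mu_i(\mathbf M_L)$. Bounded $i$ are covered by Lemma B.1(a). ∎

## D Periodic Lattices

*Proof of Theorem 4.3.* Put $\tau=\frac12+\frac3{2\nu}$ and define $s_l=\min\{l\beta,\beta+\tau\}$. These numbers satisfy $s_{l+1}=\beta+\min\{s_l,\tau\}$.

**Upper bound.** We show by induction that
$$\sum_\omega\kappa_l(\omega)(1+|\omega|)^u\lesssim1\qquad\text{for }0<u<\nu(2s_l-1).\tag{9}$$
For $l=1$ this follows from the bound on $g$.

Assume (9) at depth $l$, and lift the steps of the walk symmetrically to shortest representatives in $\mathbb Z^\nu$. The Marcinkiewicz–Zygmund inequality, or subadditivity when $u<1$, gives $\mathbb E|S_n|^u\lesssim n^{\max(1,u/2)}$. If also $u<3$, this is summable against $a_n\lesssim n^{-5/2}$. The factor $g^2$ in (4) supplies $2\nu\beta$ further moments. This proves (9) at depth $l+1$.

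Now choose a ball of radius $\asymp i^{1/\nu}$ containing at most $i/2$ frequencies. By (9), the mass of $\kappa_L$ outside it is $O(i^{-u/\nu})$. Hence $\mu_i(\mathbf M_L)\lesssim i^{-1-u/\nu}$, as required.

**Lower bound.** If $s_L=L\beta$, use Lemma B.1(a). Otherwise $s_{L-1}>\tau$, and by (9) the steps of the depth-$(L-1)$ walk have bounded second moment.

Identify the vertices with grid points $x\in(-\pi,\pi]^\nu$. The moment bound gives $\rho(x)\ge1-C|x|^2$. Since $p_{L-1}(0)\gtrsim1$ and $p_{L-1}(e_j)\gtrsim1$, we also have $|\rho(x)|\le1-c|x|^2$. For even $2\le n\le P^2$, summing over the grid gives
$$\frac1N\sum_x\rho(x)^n\gtrsim n^{-\nu/2},\qquad\frac1N\sum_x\rho(x)^n|x|^2\lesssim n^{-\nu/2-1}.$$
Insert $\cos(\omega\cdot x)\ge1-|\omega|^2|x|^2/2$ into (5). This shows that $\Pr(S_n=\omega)\gtrsim n^{-\nu/2}$ whenever $|\omega|\le c'\sqrt n$, for a small constant $c'$.

For $i$ up to a small power of $N$, the $i$ frequencies with the largest $|g|$ satisfy $|g|\gtrsim i^{-\beta}$. They therefore have $|\omega|\lesssim i^{1/\nu}$. Sum (4) over even $n\in[n_0,2n_0]$, where $n_0$ is a large multiple of $i^{2/\nu}$. At each of these frequencies,
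$$\kappa_L(\omega)\gtrsim i^{-2\beta}\,n_0^{-3/2-\nu/2}\asymp i^{-2(\beta+\tau)}.\qquad∎$$

## E Excess Risk of SGD and Ridge

*Proof of Proposition 4.4.* Write $\mathbf M=\mathbf M_L$, with eigenvalues $\mu_i$ and eigenvectors $\mathbf v_i$. By transitivity, $\|\mathbf m_v\|^2=q\lesssim1$ at every vertex. Set $\lambda=n^{-2s/(2s+1)}$. Since $s>1/2$,
$$\mathcal D:=\sum_i\min\{1,\mu_i/\lambda\}\le n^{1/(2s+1)+o(1)}.$$
For the upper bounds it suffices to show that each risk is $O(\lambda+\mathcal D/n)$.

**Ridge.** For a well-specified model with $\|\mathbf m\|^2\le q$ and noise variance at most 1, Mourtada and Rosasco (2022, Theorem 1) give
$$\mathbb E\Delta\le\Big(1+\frac q{\lambda n}\Big)^2\lambda\|\boldsymbol\theta^*\|^2+\Big(1+\frac q{\lambda n}\Big)\frac{\operatorname{tr}[\mathbf M(\mathbf M+\lambda\mathbf I)^{-1}]}n.$$
This is the required bound, because $\lambda n\to\infty$.

**SGD.** We use the standard bias–variance argument (Jain et al., 2017). Take $\gamma=1/(\lambda n)$, so that $\gamma q\le1$ for large $n$. Let $\mathbf m$ be the feature sampled at step $t$. Write $\boldsymbol\theta_t-\boldsymbol\theta^*=\mathbf b_t+\mathbf w_t$, where $\mathbf b_0=-\boldsymbol\theta^*$, $\mathbf w_0=0$, and
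$$\mathbf b_{t+1}=(\mathbf I-\gamma\mathbf m\mathbf m^\top)\mathbf b_t,\qquad\mathbf w_{t+1}=(\mathbf I-\gamma\mathbf m\mathbf m^\top)\mathbf w_t+\gamma\epsilon\mathbf m.$$

For the bias, $\mathbb E\|\mathbf b_{t+1}\|^2\le\mathbb E\|\mathbf b_t\|^2-\gamma\mathbb E\|\mathbf b_t\|_{\mathbf M}^2$. Telescoping and convexity bound the risk of the averaged bias by $O(1/(\gamma n))=O(\lambda)$.

For the variance, induction gives $\mathbb E\,\mathbf w_t\mathbf w_t^\top\preceq\gamma\mathbf I$. Hence
$$\sum_{k=0}^{n-1-t}\mathbb E\,\mathbf w_t^\top\mathbf M\mathbf w_{t+k}\le\gamma\sum_{k<n}\operatorname{tr}[\mathbf M(\mathbf I-\gamma\mathbf M)^k]\le\mathcal D.$$
Summing over $t$ bounds the risk of the averaged variance term by $O(\mathcal D/n)$.

**Lower bound.** Let $k=\lfloor n^{1/(2s+1)-\varepsilon}\rfloor$ and consider the parameters
$$\boldsymbol\theta^*=\sum_{i\le k}\pm(4n\mu_i)^{-1/2}\,\mathbf v_i.$$
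By Definition 3.2, they have norm at most 1 for large $n$. Two parameters that differ in one sign are at squared $\mathbf M$-distance $1/n$. The Kullback–Leibler divergence between their data distributions is $1/2$. Assouad's lemma gives a worst-case risk $\gtrsim k/n$ for every estimator. Letting $\varepsilon\to0$ completes the proof. ∎
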